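# Sequential Subspace Change-Point Detection Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of $k$-dimensional Gaussian vectors changes its covariance from $I_k$ to $I_k+\rho UU^\top$, where $U$ spans an unknown subspace of dimension $r$. About $n_*=k/\rho^2$ post-change samples are needed before a sample eigenvalue separates from the noise. We determine when, and by how much, a detection procedure can be faster than this. Let $\gamma$ be the required average run length and $G=r^2\gamma/n_*$. As $k,G\to\infty$ with $G^{\kappa_r}\le k^{1/3-\delta}$, the minimax expected detection delay over all stopping rules is
$$n_*\big(1-G^{-(1+o(1))\kappa_r}\big),\qquad \kappa_r=\frac{\sqrt{r^4+64}-r^2}{8}.$$
The rank may be fixed or grow as a small power of $k$. The optimum is attained by running a log-determinant chart alongside the largest-eigenvalue chart. For fixed rank there is a sharp transition: the minimax delay crosses $n_*$ at run length $k^{1+1/(3\kappa_r)+o(1)}$. In rank one this exponent is $(25+\sqrt{65})/24$.

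## 1. INTRODUCTION

Seismic arrays, wearable devices and robot swarms produce many parallel data streams, and an event of interest often appears as a weak signal shared among them. Xie, Xie and Moustakides (2020) modeled such an event as a change from an identity covariance to a spiked covariance with an unknown subspace. They proposed the Largest-Eigenvalue Shewhart chart and the Subspace-CUSUM procedure, and compared both with the CUSUM that knows the subspace. In high dimension that benchmark is out of reach, so the question behind their comparison remains. For a given average run length (ARL), what is the smallest possible expected detection delay (EDD)?

There is a natural guess. Both procedures rest on the leading eigenvalue or eigenvector of a sample covariance matrix. In dimension $k$ and at signal-to-noise ratio $\rho$, these reveal the spike only when the sample size exceeds the *spectral threshold* $n_*=k/\rho^2$ (Baik, Ben Arous and Péché, 2005; Baik and Silverstein, 2006; Paul, 2007). Below this threshold no test for a spike of fixed rank is consistent (Onatski, Moreira and Hallin, 2013, 2014). One might therefore expect every procedure with rare false alarms to need at least $n_*$ samples on average.

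This paper shows where the guess fails and what replaces it. On the theoretical side, we find the minimax tradeoff between ARL and EDD below the spectral threshold (Theorem 4.1). The fraction of $n_*$ that can be saved is a power of the normalized ARL $G$, with exponent $(\sqrt{65}-1)/8$ in rank one and $(\sqrt5-1)/2$ in rank two. Once the rank reaches order $\sqrt{\log G}$, the saving is of first order. For larger ranks the delay is a vanishing fraction of $n_*$. For fixed rank we also find the ARL beyond which the guess becomes correct (Theorem 4.2).

On the methodological side, we give a procedure that attains the optimum. Its new component is a Shewhart chart whose window is deliberately too short for an outlying eigenvalue to form. The chart needs one Cholesky factorization per inspection, and its window, inspection period and threshold are explicit.

### 1.1. Related Work

When both distributions are known, the CUSUM of Page (1954) is optimal for the criterion of Lorden (1971), as proved by Moustakides (1986). For an unknown subspace, Xie, Moustakides and Xie (2018) derive first-order optimality of Subspace-CUSUM with $k$ fixed and the ARL tending to infinity. Lee et al. (2025) extend that analysis to fixed higher rank. In this regime the delay far exceeds $n_*$.

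For high-dimensional covariance changes, Moen (2025) obtains delays that are rate optimal up to a logarithmic factor, under a bound on the total false alarm probability. Bao et al. (2026) monitor linear spectral statistics of Fisher matrices and study changes that move the bulk of the spectrum. These results do not locate the minimax delay relative to $n_*$.

The closest work on fixed-sample testing is that of Onatski, Moreira and Hallin (2013, 2014). They show that, for fixed rank and a sample size that is a fixed fraction of $n_*$, the log-likelihood ratio is asymptotically Gaussian and is governed by a log-determinant. The statistic in our chart is theirs; see also Dobriban (2017). Near the spectral edge, central limit theorems for log-determinants are due to Lambert and Paquette (2020) and Johnstone et al. (2020), and for Wishart matrices to Collins-Woodfin and Le (2022). Landon (2022) and Johnstone et al. (2021) treat the critical rank-one spherical integral for Wigner matrices.

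The sequential problem requires exponential moments, bounds under the alternative, and uniformity in both the rank and the distance to the threshold. We prove these estimates here. The use of a recursion for minors follows the edge papers above, and the Gaussian representation of spherical integrals follows Guionnet and Maïda (2005). Our lower bound starts from the classical averaging over change-points of Shiryaev (1963) and Pollak and Tartakovsky (2009).

### 1.2. Organization

Section 2 formulates the problem and Section 3 defines the procedures. Section 4 states the lemmas and the two main theorems. Section 5 concludes. The longer proofs are in Appendices A–D.

## 2. PROBLEM SETUP

The noise variance is known and normalized to one. We observe independent vectors
$$
\begin{array}{ll}
x_t\sim\mathcal N(0,I_k), & t=1,\dots,\tau,\\
x_t\sim\mathcal N(0,\Sigma), & t=\tau+1,\tau+2,\dots
\end{array}
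$$
The change-point $\tau$ is unknown, and $\Sigma$ is an unknown member of
$$\mathcal C=\{\Sigma:\ \Sigma\succeq I_k+\rho UU^\top\text{ for some }U\in\mathbb R^{k\times r}\text{ with }U^\top U=I_r\}.$$
Thus at least $r$ spikes of strength at least $\rho$ emerge. Write $\mathbb E_\tau^\Sigma$ for expectation in this model and $\mathbb E_\infty$ for expectation when there is no change. For a possibly randomized stopping time $T$, with filtration $(\mathcal F_t)$, set
$$\mathrm{EDD}(T)=\sup_{\Sigma\in\mathcal C}\ \sup_{\tau\ge0}\ \operatorname{ess\,sup}\ \mathbb E^\Sigma_\tau[(T-\tau)^+\mid\mathcal F_\tau].$$
The minimax delay is
$$\mathcal D(\gamma)=\inf\{\mathrm{EDD}(T):\ \mathbb E_\infty T\ge\gamma\}.$$

Throughout, $\rho>0$ is fixed and $k\to\infty$. The positive constants $c,C$ do not depend on $k$, $r$, $\gamma$ or the sample size, and inequalities are asserted for large $k$. We use the notation
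$$n_*=\frac{k}{\rho^2},\qquad s=\frac{\rho}{1+\rho},\qquad G=\frac{r^2\gamma}{n_*},\qquad \ell_n=-\log\Big(1-\frac n{n_*}\Big)\quad(n<n_*).$$
Let $\kappa=\kappa_r\in(0,1)$ be the positive root of
$$r^2\kappa=4(1-\kappa^2),\tag{2.1}$$
and put $p_r=1/(1-\kappa_r)$. Then $c\le r^2\kappa_r\le4$ and $1<p_r<9$. Finally, for $0<\zeta<1$ define
$$K_n(\zeta)=\frac k\zeta+\frac n{1-\zeta},\qquad \phi_{n,z}(\zeta)=z\zeta+n\log(1-\zeta)-k\log\zeta+k\log\frac ke,$$
so that $\phi_{n,z}'=z-K_n$.

## 3. DETECTION PROCEDURES

Fix $\delta\in(0,1/3)$. Let $S_{t,w}=\sum_{i=t-w+1}^t x_ix_i^\top$ be the un-normalized sample covariance matrix of a window of length $w$.

### 3.1. Largest-Eigenvalue Shewhart Chart

We tune the chart of Xie, Xie and Moustakides (2020) just above the spectral threshold. Define $\epsilon_E$, $w_E$ and $\zeta_E$ by
$$\epsilon_E=k^{-1/3+\delta/2},\qquad w_E=\lceil n_*(1+3\epsilon_E)\rceil,\qquad \frac{\zeta_E}{1-\zeta_E}=\frac{k(1+\epsilon_E)}{\rho\, w_E},$$
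and let
$$T_E=\inf\{t\ge w_E:\ \lambda_{\max}(S_{t,w_E})\ge K_{w_E}(\zeta_E)\}.$$

### 3.2. Log-Determinant Shewhart Chart

Put $q=p_r-(\log G)^{-1/4}$. The window $w<n_*$ is the smallest integer with
$$\big(q^2r^2/4-1\big)\ell_w\ge\log(10G).\tag{3.1}$$
The chart is inspected every $h=\lceil (n_*-w)/(2r^2)\rceil$ samples. With $z=K_w(s)=(1+\rho)(w+k/\rho)$, its statistic is
$$Y_t=\frac r2\Big[\phi_{w,z}(s)-\frac{\ell_w}2-\log\det(zI-S_{t,w})\Big],\tag{3.2}$$
where $Y_t=+\infty$ if $\lambda_{\max}(S_{t,w})\ge z$. The chart stops at
$$T_D=\inf\{t\ge w:\ t\text{ is a multiple of }h\text{ and }Y_t\ge q\,r^2\ell_w/2\}.$$
Our procedure is $T_*=\min(T_D,T_E)$.

## 4. THEORETICAL ANALYSIS

### 4.1. Worst-Case EDD

Write a post-change window as $\Sigma^{1/2}X$, with $X$ a standard Gaussian matrix. Its Gram matrix $X^\top\Sigma X$ increases with $\Sigma$, and both alarm regions are increasing in the eigenvalues. Hence the alarm probability of a post-change window is smallest when $\Sigma=I+\rho UU^\top$, and it then does not depend on $U$. Our upper bounds use only windows that lie wholly after the change, so they hold for every pre-change history.

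For the lower bounds, let $\bar{\mathbb P}_\tau$ be the law with $\Sigma=I+\rho UU^\top$ and $U$ uniformly distributed. For $n$ samples with $S=\sum x_ix_i^\top$, the likelihood ratio of $\bar{\mathbb P}_0$ to $\mathbb P_\infty$ is
$$L(S)=(1+\rho)^{-nr/2}\,\mathbb E_U\exp\Big(\frac s2\operatorname{tr}U^\top SU\Big).$$

**Lemma 4.1.** *Let $\mathbb E_\infty T\ge\gamma$ and $\mathrm{EDD}(T)<\infty$. There is a probability distribution $\mu$ on the positive integers, with mean at most $\mathrm{EDD}(T)$, that has the following property. For every $J\subset\{1,\dots,n\}$, some test $\varphi(x_1,\dots,x_n)\in[0,1]$ satisfies*
$$\mathbb E_\infty\varphi\le|J|/\gamma,\qquad \bar{\mathbb E}_0\varphi=\mu(J).$$

*Proof.* Truncating $T$ if necessary, we may assume that $\Gamma=\mathbb E_\infty T=\sum_{\tau\ge0}\mathbb P_\infty(T>\tau)$ lies in $[\gamma,\infty)$. Put
$$\mu(j)=\Gamma^{-1}\sum_{\tau\ge0}\bar{\mathbb P}_\tau(T=\tau+j).$$
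This has total mass one. Its mean is $\Gamma^{-1}\sum_\tau\bar{\mathbb E}_\tau(T-\tau)^+\le\mathrm{EDD}(T)$. Define
$$\varphi(y_1,\dots,y_n)=\Gamma^{-1}\sum_{\tau\ge0}\mathbb P_\infty(T-\tau\in J\mid x_{\tau+1}=y_1,\dots,x_{\tau+n}=y_n).$$
The event $\{T>\tau\}$ is independent of later samples, so $\varphi\le1$. By construction $\bar{\mathbb E}_0\varphi=\mu(J)$. Finally,
$$\mathbb E_\infty\varphi=\Gamma^{-1}\sum_{j\in J}\sum_{\tau\ge0}\mathbb P_\infty(T=\tau+j)\le|J|/\gamma.\qquad\square$$

The size of the test depends on the length of $J$ and not on its position. This matters for short intervals close to $n_*$.

### 4.2. Analysis of a Single Window

Let $X$ be a $k\times n$ standard Gaussian matrix and $S=XX^\top$. For $0<\zeta<1$ put
$$z=K_n(\zeta),\qquad \epsilon=1-\frac{n\zeta^2}{k(1-\zeta)^2},\qquad \ell=\log\frac1\epsilon,\qquad N=k\epsilon^3 .$$
Fix any $c_0>0$, on which constants may depend. We call $(n,\zeta)$ *admissible* if $n\ge1$, $c_0\le\zeta\le1-c_0$ and $N\ge c_0\log k$. In that case $n\le Ck$ and $\ell\le\frac13\log k\le CN$.

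**Lemma 4.2.** *For admissible $(n,\zeta)$ there is a random variable $Z$ such that, uniformly for $|\alpha|\le N^{1/30}$,*
$$\log\mathbb Ee^{\alpha Z}=\alpha^2\ell+O\big((1+|\alpha|)^3(1+\ell)N^{-1/15}\big).\tag{4.1}$$
*Moreover, with probability at least $1-e^{-N^{1/6}}$,*
$$\lambda_{\max}(S)<z,\qquad \log\det(zI-S)=\phi_{n,z}(\zeta)-\ell/2-Z.\tag{4.2}$$

To pass to the alternative, take $U$ uniform and independent of $X$. Let $X'=(I+\rho UU^\top)^{1/2}X$ and $S'=X'X'^\top$. The columns of $X'$ have joint law $\bar{\mathbb P}_0$. Write $\Xi=r^3(1+\ell)N^{-1/180}$.

**Lemma 4.3.** *Let $(n,\zeta)$ be admissible and $r\le N^{1/1000}$. On an event $\mathcal E$ of probability at least $1-e^{-N^{1/7}}$, (4.2) holds, $|Z|\le N$, and there is a symmetric $r\times r$ matrix $B$ with the following properties.*

*(a) $\big\|B-\big(1-\frac{\rho n\zeta}{k(1-\zeta)}\big)I_r\big\|\le Cr\epsilon N^{-1/180}$.*

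*(b) $\det(zI-S')=\det(zI-S)\det B$, and $\lambda_{\max}(S')<z$ if and only if $B\succ0$.*

*(c) If $B\succ0$, then*
$$\log L(S')\le\frac r2\big[\phi_{n,z}(s)-\log\det(zI-S')\big]+\frac{r(r+1)}4\log\frac{\epsilon s^2}{\zeta^2}+C\Xi .$$

The main case is $n<n_*$ and $\zeta=s$. Then $\ell=\ell_n$, and (a) gives $B\succ0$ and $\log\det B=-r\ell+O(\Xi)$. Put $Y=rZ/2$ and $v=r^2\ell/2$. By (4.1),
$$\log\mathbb Ee^{pY}=p^2v/2+O(\Xi),\qquad |p|\le10.\tag{4.3}$$
On $\mathcal E$, the statistic (3.2) with $w=n$ equals
$$Y\ \text{ at }S,\qquad Y+v+O(\Xi)\ \text{ at }S',\tag{4.4}$$
and (c) becomes $\log L(S')\le Y+v/2+C\Xi$.

This bounds the power of every test $\varphi$. We have $\mathbb E[\varphi(X')/L(S')]=\mathbb E_\infty\varphi$. For $1<p\le10$, Hölder's inequality therefore gives
$$\mathbb E[\varphi(X');\mathcal E]\le(\mathbb E_\infty\varphi)^{1-1/p}\,\mathbb E[L(S')^{p-1};\mathcal E]^{1/p}.$$
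Together with (4.3), this yields
$$\bar{\mathbb E}_0\varphi\le(\mathbb E_\infty\varphi)^{1-1/p}\exp\Big(\frac{(p-1)r^2\ell_n}4+C\Xi\Big)+e^{-N^{1/7}}.\tag{4.5}$$

### 4.3. The Minimax EDD

**Theorem 4.1 (Minimax delay below the spectral threshold).** *Fix $\rho>0$ and $\delta\in(0,1/3)$. Let $k\to\infty$, with $r$ and $\gamma$ depending on $k$ in such a way that*
$$1\le r\le k^{\delta/1000},\qquad G\to\infty,\qquad G^{\kappa_r}\le k^{1/3-\delta}.$$
*Then*
$$\mathcal D(\gamma)=\frac k{\rho^2}\Big(1-G^{-(1+o(1))\kappa_r}\Big),\qquad\kappa_r=\frac{\sqrt{r^4+64}-r^2}8.\tag{4.6}$$
*For large $k$ the procedure $T_*$ has ARL at least $\gamma$, and $\mathrm{EDD}(T_*)$ also has the form (4.6).*

The lower bound uses only the matrices $I+\rho UU^\top$ and the averaged delay in Lemma 4.1. The theorem therefore also holds for this smaller class, and with $\mathbb E_\tau^\Sigma[T-\tau\mid T>\tau]$ in place of the essential supremum.

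Since $r^2\kappa_r\to4$ as $r\to\infty$, formula (4.6) contains three first-order regimes:
$$
\mathcal D(\gamma)\sim
\begin{cases}
k/\rho^2, & (\log G)/r^2\to\infty,\\[2pt]
(1-e^{-4\theta})\,k/\rho^2, & (\log G)/r^2\to\theta\in(0,\infty),\\[2pt]
4k\log G/(r\rho)^2, & (\log G)/r^2\to0.
\end{cases}
$$
For comparison, the design rule for Subspace-CUSUM asks for a look-ahead window longer than $(k-r)(1+\rho)/\rho^2$ (Xie, Xie and Moustakides, 2020; Lee et al., 2025). With that rule, its delay is at least $(1+\rho-o(1))n_*$ in all three regimes.

The next theorem shows that, for fixed rank, the exponent $1/3$ in the hypothesis of Theorem 4.1 is sharp.

**Theorem 4.2 (Critical run length).** *Fix $\rho$, $r$ and $a>1$. Let $\gamma=k^a$ and*
$$a_r=1+\frac1{3\kappa_r}=1+\frac{r^2+\sqrt{r^4+64}}{24}.$$

*(a) If $a<a_r$, then $\mathcal D(\gamma)=n_*-k^{1-(a-1)\kappa_r+o(1)}$.*

*(b) If $a>a_r$, then there is $c'=c'(\rho,r)>0$ such that*
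$$n_*+c'k^{2/3}(\log k)^{1/3}\le\mathcal D(\gamma)\le n_*+k^{2/3+o(1)}.$$

| Rank $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Tradeoff exponent $\kappa_r$ | 0.883 | 0.618 | 0.380 | 0.156 | 0.040 |
| Critical ARL exponent $a_r$ | 1.378 | 1.539 | 1.877 | 3.135 | 9.347 |

**Remark 4.1 (Origin of the exponent).** The following informal calculation explains (4.6). An alarm after $n_*(1-e^{-\ell})$ samples saves a fraction $e^{-\ell}$ of $n_*$. To keep this saving, one must inspect about $e^\ell$ times per $n_*$ samples, so each inspection can have size about $e^{-\ell}/G$. By (4.3) and (4.4), a threshold $pv$ with $p\ge1$ has size about $e^{-p^2v/2}$ and power about $e^{-(p-1)^2v/2}$. Eliminating $\ell$, the expected saving is $G^{-y}$ with
$$y=\frac{4+r^2(p-1)^2}{r^2p^2-4}.$$
The minimum is $\kappa_r$, attained at $p=p_r$. For fixed rank the saving thus comes from rare early alarms. In the second and third regimes above, the early alarm occurs with probability tending to one.

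**Remark 4.2 (Switching subspaces).** Suppose a rank-one spike moves from a known direction $u_1$ to an unknown direction at a fixed nonzero angle. Xie, Xie and Moustakides (2020) reduce this to the emerging problem by projecting out $u_1$, and note that some information is lost. By Theorem 4.1, every rule based on the projected data has worst-case delay at least of order $k$ when $\gamma/k\to\infty$. A scalar CUSUM for the variance of $u_1^\top x_t$ has delay $O(\log\gamma)$. The projection therefore costs an unbounded factor if, in addition, $\log\gamma=o(k)$.

## 5. CONCLUSION AND DISCUSSIONS

The spectral threshold is a lower bound on the expected delay only when false alarms must be sufficiently rare. We have found the critical run length, the optimal tradeoff below it, and a procedure that attains this tradeoff without estimating the subspace.

The results are asymptotic. For fixed rank they give the exponent of the saving but not its constant factor. The restriction $r\le k^{\delta/1000}$ has not been optimized. The procedure is tuned to the smallest rank and strength of interest, and the cost of being optimal for several values of $(r,\rho)$ at once remains open.

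## Appendix A: Proof of Lemma 4.2

*Step 1. A three-term recursion.* Let
$$(d_0,d_1,d_2,d_3,\dots)=(k,n,k-1,n-1,\dots),$$
and let $m=\min(2k,2n+1)$ be the first index with $d_m=0$. Householder reduction turns $X$ into a bidiagonal matrix with the same singular values. Its successive nonzero entries $\sqrt{\xi_1},\dots,\sqrt{\xi_{m-1}}$ are independent, with $\xi_i\sim\chi^2_{d_i}$ (Silverstein, 1985; Dumitriu and Edelman, 2002).

Let $H$ be the $m\times m$ symmetric tridiagonal matrix with zero diagonal and these off-diagonal entries. Its nonzero eigenvalues are the nonzero singular values of $X$ and their negatives. The trailing principal minors of $I-H/\sqrt z$ satisfy
$$P_m=P_{m+1}=1,\qquad P_i=P_{i+1}-(\xi_i/z)P_{i+2},$$
and $\det(zI-S)=z^kP_1$. If all $P_i$ are positive, then $\lambda_{\max}(S)<z$.

The means $\bar P_i=\mathbb EP_i$ obey the same recursion with $d_i$ in place of $\xi_i$. Hence $\theta_i=\bar P_{i+1}/\bar P_i-1$ satisfies
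$$\theta_m=0,\qquad\theta_i=\psi_{d_i}(\theta_{i+1}),\qquad\psi_d(x)=\frac{d(1+x)}{z-d(1+x)}.$$

*Step 2. The mean recursion.* For $0\le i<m$, let $R_i$ be the larger root of $(R+d_i)(R+d_{i+1})=zR$, and let $\Delta_i$ be the discriminant. Put
$$\pi_i=\frac{d_id_{i+1}}{R_i^2}=1-\frac{\sqrt{\Delta_i}}{R_i},\qquad\omega_i=\Big(\epsilon^2+\frac ik\Big)^{1/2}.$$
Direct calculation gives $R_0=k(1-\zeta)/\zeta$, $\pi_0=1-\epsilon$, $\Delta_0=\epsilon^2R_0^2$, $\Delta_1=\Delta_0+O(k)$ and $\Delta_{i+2}=\Delta_i+4z$. Consequently
$$\Delta_i\asymp k^2\omega_i^2,\quad R_i\asymp k,\quad1-\pi_i\asymp\omega_i,\quad|R_{i+1}-R_i|\le\frac C{\omega_i},\quad\sum_{i<m}\frac1{k\omega_i^2}\le C(1+\ell).$$

Let $\theta_i^*=d_i/R_i$ for $i<m$, let $\theta_m^*=0$, and put $e_i=\theta_i^*-\theta_i$. Then $e_m=e_{m-1}=0$. For $i\le m-2$, the map $\psi_{d_i}\circ\psi_{d_{i+1}}$ is positive, increasing and convex on $[0,\theta_i^*]$. It fixes $\theta_i^*$, where its derivative is $\pi_i$. Also $0\le\theta_i^*-\theta_{i+2}^*\le C/(k\omega_i)$. Backward induction shows that all $\bar P_i$ are positive and that
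$$0\le e_i\le\pi_i\big(e_{i+2}+C/(k\omega_i)\big).$$
Since $\pi_j\le1-c\omega_i$ for $j\ge i$, summing a geometric series gives
$$0\le\frac{d_i}{R_i}-\theta_i\le\frac C{k\omega_i^2},\qquad\theta_i\theta_{i+1}=\pi_i+O\Big(\frac1{k\omega_i^2}\Big)\le1-c\omega_i .\tag{A.1}$$
The last inequality uses $k\omega_i^3\ge N\to\infty$.

Let $\Theta_{i,j}=\theta_i\cdots\theta_{j-1}$, with $\Theta_{i,i}=1$. Because $\omega_l\ge\omega_j/\sqrt2$ for $l\ge j/2$, (A.1) yields
$$\Theta_{i,j}\le Ce^{-c(j-i)\omega_j}.\tag{A.2}$$
Using also $\omega_j^2=\omega_i^2+(j-i)/k$, we obtain
$$A_i:=\sum_{j=1}^i\Theta_{j,i}\le\frac C{\omega_i},\qquad\sum_{j>i}\Theta_{i,j}\omega_j^2\le C\omega_i .\tag{A.3}$$
Note that $A_1=1$ and $A_{i+1}=1+\theta_iA_i$.

*Step 3. The variance.* Let $\eta_i=\theta_i(\xi_i/d_i-1)$ and $\sigma_i^2=A_i^2\,\mathbb E\eta_i^2=2A_i^2\theta_i^2/d_i$. Then $\sigma_i^2\le C/(k\omega_i^2)$. We claim that
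$$\sum_{i=1}^{m-1}\sigma_i^2=2\ell+O\big((1+\ell)/N\big).\tag{A.4}$$
The number $A_i^*=(R_i+d_{i+1})/\sqrt{\Delta_i}$ solves $A=1+d_{i+1}/R_i+\pi_iA$, and $A_{i+2}^*-A_i^*=O(1/N)$. On the other hand, $A_{i+2}=1+\theta_{i+1}+\theta_i\theta_{i+1}A_i$. By (A.1),
$$A_{i+2}-A_{i+2}^*=\theta_i\theta_{i+1}(A_i-A_i^*)+O(1/N).$$
Thus $|A_i-A_i^*|\le C\epsilon^{-1}e^{-ci\epsilon}+C/(N\omega_i)$ by (A.2) and (A.3). Also $\theta_i^2/d_i=d_i/R_i^2+O(1/(kN))$ by (A.1). It follows that
$$\sum_i\sigma_i^2=\sum_i\frac{2d_i(R_i+d_{i+1})^2}{R_i^2\Delta_i}+O\big((1+\ell)/N\big).$$

For real $x\in[0,\min(k,n)]$, define $R,\Delta,\pi$ from the pair $d=k-x$, $d'=n-x$. The identities $\mathrm dR/\mathrm dx=(2R+d+d')/\sqrt\Delta$ and $R\sqrt\Delta=R^2-dd'$ give
$$\frac{\mathrm d}{\mathrm dx}\log(1-\pi)=\frac{d(R+d')^2+d'(R+d)^2}{R^2\Delta}.$$
The summands with $i=2j+1$ and $i=2j+2$ add up to twice the integral of this expression over $[j,j+1]$, with error $O(k^{-2}\omega_i^{-4})$. These errors, and a possibly missing last summand, total $O(1/N)$. Since $1-\pi$ runs from $\epsilon$ to $1$, (A.4) follows.

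*Step 4. The random recursion.* Write $P_i/P_{i+1}=(1-y_i)\bar P_i/\bar P_{i+1}$. Then $y_m=0$ and
$$y_i(1-y_{i+1})=\eta_i+\theta_iy_{i+1}.\tag{A.5}$$
We first bound the linear part $\tilde y_i=\sum_{j=i}^{m-1}\Theta_{i,j}\eta_j$. The $\eta_j$ are independent, and $\mathbb Ee^{x\eta_j}\le e^{Cx^2/k}$ for $|x|\le ck$.

Fix $\omega\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\omega\le2$. Cut the indices into consecutive blocks of length $\lceil1/\omega\rceil$. Let $M_b$ be the largest value of $|\eta_j+\eta_{j+2}+\dots+\eta_{j'}|$ within block $b$. Doob's inequality gives
$$\mathbb P(M_b>x\omega)\le4\exp\big(-ck\omega^3\min(x,x^2)\big).$$
An index $i$ with $\omega\le\omega_i<2\omega$ lies in a block $b\le4k\omega^3+1$. The weights $\Theta_{i,j}$ are nonincreasing along each parity class of $j$. Summation by parts and (A.2) therefore give
$$|\tilde y_i|\le C\sum_{l\ge0}e^{-cl}M_{b+l}.$$
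Take $x=c'(1+l)N^{-1/4}$ with $c'$ small, and apply a union bound over $l$, $b$ and $\omega$. With probability at least $1-Ce^{-c\sqrt N}$,
$$|\tilde y_i|\le N^{-1/4}\omega_i\quad\text{for all }i.\tag{A.6}$$

Iterating (A.5) gives
$$y_i(1-y_{i+1})=\tilde y_i+\sum_{i<j<m}\Theta_{i,j}y_jy_{j+1}.$$
If $|y_j|\le2N^{-1/4}\omega_j$ for all $j>i$, the last sum is $O(N^{-1/2}\omega_i)$ by (A.3). Backward induction now shows that, on the event (A.6),
$$|y_i|\le2N^{-1/4}\omega_i\quad\text{for all }i.\tag{A.7}$$
In particular all $P_i$ are positive on this event.

*Step 5. A product formula.* By (A.5),
$$(1-y_{i+1})(1-A_iy_i)=1-A_{i+1}y_{i+1}-A_i\eta_i.$$
Dividing by $1-A_{i+1}y_{i+1}$ and multiplying over $i$ gives
$$\frac{P_1}{\bar P_1}=\prod_{i=1}^{m-1}(1-y_i)=\prod_{i=1}^{m-1}\Big(1-\frac{A_i\eta_i}{1-A_{i+1}y_{i+1}}\Big).$$
Let $\tilde A_i=A_i/(1-A_{i+1}y_{i+1})$ if the bounds (A.7) hold at all indices above $i$, and let $\tilde A_i=A_i$ otherwise. Set
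$$\tilde\eta_i=\eta_i\mathbf 1\{|\eta_i|\le k^{-2/5}\},\qquad \Pi=\prod_i(1-\tilde A_i\tilde\eta_i).$$
Outside an event of probability at most $Ce^{-c\sqrt N}+Cke^{-ck^{1/5}}\le e^{-N^{1/6}}$, we have $\lambda_{\max}(S)<z$ and $\Pi=P_1/\bar P_1$.

The coefficient $\tilde A_i$ depends only on $\xi_{i+1},\xi_{i+2},\dots$ and equals $A_i(1+O(N^{-1/4}))$. Also $|\tilde A_i\tilde\eta_i|\le Ck^{-1/15}$, and truncation changes the first two moments of $\eta_i$ by $O(e^{-ck^{1/5}})$. For $|\alpha|\le N^{1/30}$, Taylor expansion gives
$$\log\mathbb E\big[(1-\tilde A_i\tilde\eta_i)^{-\alpha}\mid\xi_j,\ j>i\big]=\frac{\alpha(\alpha+1)}2\sigma_i^2+O\Big(\frac{(1+|\alpha|)^3N^{-1/15}}{k\omega_i^2}\Big),$$
with a deterministic bound on the error. Integrating out $\xi_1,\xi_2,\dots$ in turn and using (A.4), we get
$$\log\mathbb E\,\Pi^{-\alpha}=\alpha(\alpha+1)\ell+O\big((1+|\alpha|)^3(1+\ell)N^{-1/15}\big).\tag{A.8}$$

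*Step 6. The mean determinant.* By the Cauchy–Binet formula,
$$\mathbb E\det(zI-S)=\sum_j(-1)^jj!\binom kj\binom njz^{k-j}.$$
This is $k!$ times the coefficient of $x^k$ in $e^{zx}(1-x)^n$. Cauchy's formula gives
$$\mathbb E\det(zI-S)=\frac{k!}{2\pi(k/e)^k}\int_{-\pi}^{\pi}\exp\phi_{n,z}(\zeta e^{\mathrm i\vartheta})\,\mathrm d\vartheta .$$
The difference $\phi_{n,z}(\zeta e^{\mathrm i\vartheta})-\phi_{n,z}(\zeta)$ equals $-k\epsilon\vartheta^2/2+O(k|\vartheta|^3)$. By $\log(1+x)\le x$, its real part is at most $-k\epsilon(1-\cos\vartheta)$. Comparison with the Gaussian integral and Stirling's formula give
$$\log\mathbb E\det(zI-S)=\phi_{n,z}(\zeta)+\ell/2+O(N^{-1/2}).$$
Define
$$Z=\phi_{n,z}(\zeta)-\ell/2-\log\mathbb E\det(zI-S)-\log\Pi.$$
Then (4.2) holds by Step 5. Since $Z=-\ell-\log\Pi+O(N^{-1/2})$, (4.1) follows from (A.8). $\square$

## Appendix B: Proof of Lemma 4.3

Put $Q=(zI-S)^{-1}$ and $\varsigma=N^{-1/180}$. The exceptional probabilities below add up to at most $e^{-N^{1/7}}$.

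*Step 1. The resolvent.* We show that
$$\|Q\|\le\frac C{k\epsilon^2},\qquad\operatorname{tr}Q=\zeta+O(\varsigma\epsilon),\qquad\operatorname{tr}Q^2=\frac{\zeta^2}{k\epsilon}\big(1+O(\varsigma)\big).\tag{B.1}$$
Markov's inequality and (4.1) with $\alpha=\pm N^{-1/30}$ give $|Z|\le N^{59/60}=\varsigma^3N$, except with probability $2e^{-cN^{19/20}}$.

We have $K_n'(\zeta)=-k\epsilon/\zeta^2$, and $K_n''=O(k)$ near $\zeta$. Hence $K_n$ has a local inverse $\zeta(y)$ on $|y-z|\le ck\epsilon^2$. On this interval the parameter $\epsilon$ changes by at most a constant factor, and admissibility holds with a smaller $c_0$. The function $F(y)=\phi_{n,y}(\zeta(y))$ satisfies
$$F'(z)=\zeta,\qquad F''(z)=-\frac{\zeta^2}{k\epsilon},\qquad F'''=O\Big(\frac1{k^2\epsilon^3}\Big).$$

Lemma 4.2 at $z-ck\epsilon^2$ gives the first bound in (B.1). Now apply it at the five points $z_j=z+j\varsigma k\epsilon^2$, $|j|\le2$. For $g(y)=\log\det(yI-S)$ we obtain
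$$g(z_j)=F(z_j)-\ell/2+O(\varsigma^3N).$$
Both $g'$ and $g''$ are monotone to the right of the spectrum. Thus $g'(z)=\operatorname{tr}Q$ lies between the backward and forward first difference quotients, and $g''(z)=-\operatorname{tr}Q^2$ lies between the backward and forward second difference quotients. These quotients are $F'(z)+O(\varsigma\epsilon)$ and $F''(z)+O(\varsigma/(k\epsilon))$, respectively. This proves (B.1).

*Step 2. Adding the spike.* We have $X'^\top X'=X^\top X+\rho X^\top UU^\top X$. Taking Schur complements gives (b) with
$$B=I_r-\rho\,U^\top SQU=I_r-\rho\,(zU^\top QU-I_r).$$
By (B.1), $\|Q\|_F\le C\epsilon N^{-1/2}$. Write a uniform unit vector $u$ as a normalized Gaussian vector, and apply Bernstein's inequality to the quadratic form of $Q-k^{-1}(\operatorname{tr}Q)I$. Conditionally on $X$, with probability at least $1-Ce^{-cN^{1/4}}$,
$$|u^\top Qu-k^{-1}\operatorname{tr}Q|\le\epsilon N^{-1/4}/k .$$
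Apply this to each column $U_i$ and to each $(U_i+U_j)/\sqrt2$ with $i\ne j$. Every entry of $zU^\top QU-(z\zeta/k)I_r$ is then $O(\varsigma\epsilon)$. Since $z\zeta/k-1=n\zeta/(k(1-\zeta))$, part (a) follows.

*Step 3. The likelihood ratio.* Assume $B\succ0$ and fix $S'$. Let $V\in\mathbb R^{k\times r}$ have independent $\mathcal N(0,[s(zI-S')]^{-1})$ columns, and let $f$ be the density of $V^\top V$ at $I_r$. Let $f_0$ be the same quantity for $\mathcal N(0,I/k)$ columns. In both cases the density of $V^\top V$ at $I_r$ is the same constant times the average of the density of $V$ over orthonormal frames. Taking the ratio gives
$$L(S')=e^{r\phi_{n,z}(s)/2}\det(zI-S')^{-r/2}\,f/f_0.\tag{B.2}$$
The Wishart density and Stirling's formula give
$$f_0=\frac{(k/2e)^{kr/2}}{\pi^{r(r-1)/4}\prod_{j=0}^{r-1}\Gamma((k-j)/2)}=2^{-r/2}\Big(\frac k{2\pi}\Big)^{r(r+1)/4}e^{O(r^3/k)}.$$

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $Q/s$, and put $W=\sum_j\nu_j^2$. The ordered eigenvalues of $S'$ dominate those of $S$. By this fact and the concavity of the logarithm, for every symmetric $r\times r$ matrix $M$,
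$$\big|\mathbb Ee^{\mathrm i\operatorname{tr}(MV^\top V)}\big|\le\prod_j\det(I+4\nu_j^2M^2)^{-1/4}\le\det(I+4\nu_1^2M^2)^{-W/(4\nu_1^2)}.$$
For $y>(r+1)/2$, integration over symmetric matrices satisfies
$$\int\det(I+M^2)^{-y}\,\mathrm dM\le\int e^{-(y-(r+1)/2)\operatorname{tr}M^2}\,\mathrm dM.\tag{B.3}$$
To see this, pass to eigenvalues on both sides, and write those on the left as $\tan\vartheta_j$. The left integrand becomes
$$\prod_{i<j}|\sin(\vartheta_i-\vartheta_j)|\prod_j(\cos\vartheta_j)^{2y-r-1}.$$
Now use $|\sin x|\le|x|$, and $\cos x\le e^{-x^2/2}$ for $|x|<\pi/2$.

Put $W'=W-2(r+1)\nu_1^2$. By (B.1), $\nu_1^2/W\le C/N$, so
$$kW'=\frac{\zeta^2}{\epsilon s^2}\big(1+O(r\varsigma)\big)>0.$$
The function $e^{-W'\operatorname{tr}M^2}$ is the characteristic function of a symmetric Gaussian matrix with diagonal variances $2W'$ and off-diagonal variances $W'$. By Fourier inversion and (B.3), $f$ is at most the density of that matrix at zero:
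$$f\le2^{-r/2}(2\pi W')^{-r(r+1)/4}.$$
Hence $f/f_0\le(kW')^{-r(r+1)/4}e^{O(r^3/k)}$. Substituting this in (B.2) proves (c). $\square$

## Appendix C: Proof of Theorem 4.1

Put $\Lambda=\kappa\log G\le(1/3-\delta)\log k$. By passing to subsequences, we may assume that either $\Lambda\to\infty$ or $\Lambda$ is bounded. In the bounded case $\kappa\to0$, and (4.6) is equivalent to $\mathcal D(\gamma)\sim n_*(1-e^{-\Lambda})$.

Every sample size $n<n_*$ used below has $N\ge k^{2\delta}$, so $r\le N^{1/1000}$ and $\Xi\to0$. Moreover $\log\gamma\le Cr^2\log k=o(k^{\delta/5})$. From (2.1),
$$\frac{(p_r-1)r^2}4=1+\kappa,\qquad\frac{p_r^2r^2}4-1=\frac{1+\kappa^2}{\kappa(1-\kappa)},\qquad1+\frac{(p_r-1)^2r^2}4=\frac{1+\kappa^2}{1-\kappa}.\tag{C.1}$$

*Step 1. Lower bound when $\Lambda\to\infty$.* Let $T$ have ARL at least $\gamma$ and finite EDD, and take $\mu$ from Lemma 4.1. For $1\le j\le\lceil\Lambda\rceil$, let
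$$J_j=\{n<n_*:\ j-1<\ell_n\le j\}.$$
Then $|J_j|/\gamma\le r^2e^{1-j}/G$. Apply (4.5) with $n=\max J_j$ and $p=p_r$. Using (C.1) and $r^{2\kappa}\le C$,
$$\mu(J_j)\le\Big(\frac{r^2e^{1-j}}G\Big)^\kappa e^{(1+\kappa)j+C\Xi}+e^{-N^{1/7}}\le Ce^{j+C\Xi}G^{-\kappa}+e^{-N^{1/7}}.\tag{C.2}$$
Thus $\mu(J_j)\le Ce^{j-\Lambda}$. On $J_j$ we have $1-n/n_*\le e^{1-j}$, and beyond these blocks $1-n/n_*\le e^{-\Lambda}$. Therefore
$$1-\frac{\mathrm{EDD}(T)}{n_*}\le\sum_je^{1-j}\mu(J_j)+e^{-\Lambda}\le C(1+\Lambda)e^{-\Lambda}=e^{-(1+o(1))\Lambda}.$$

*Step 2. Lower bound when $\Lambda$ is bounded.* Fix $\eta\in(0,1)$. Let $n$ be the largest integer with $\ell_n\le(1-\eta)\Lambda$, and let $J=\{1,\dots,n\}$. Since $r^2\kappa\le4$,
$$\frac n\gamma\le\frac{4\log G}G,\qquad \frac{r^2\ell_n}4\le(1-\eta)\log G.$$
By (4.5) with $p=1+\eta$,
$$\mu(J)\le C\Big(\frac{4\log G}G\Big)^{\eta/(1+\eta)}G^{\eta(1-\eta)}+o(1)\to0 .$$
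Since $n_*\Lambda\to\infty$, it follows that $\mathrm{EDD}(T)\ge(1-o(1))n_*(1-e^{-(1-\eta)\Lambda})$, uniformly in $T$. Now let $\eta\downarrow0$.

*Step 3. The eigenvalue chart.* For $(n,\zeta)=(w_E,\zeta_E)$ we have
$$\epsilon=1-(1+\epsilon_E)^2n_*/w_E\sim\epsilon_E,\qquad N\sim k^{3\delta/2}.$$
By Lemma 4.2, a pre-change window raises an alarm with probability at most $\exp(-k^{\delta/5})$.

Lemma 4.3 in rank one gives $B=-(1+o(1))\epsilon_E<0$. By the monotonicity in Section 4.1, a post-change window fails to raise an alarm with probability at most $\exp(-k^{\delta/5})$, for every $\Sigma\in\mathcal C$. Let $D_E$ be the delay obtained by checking only consecutive disjoint post-change windows. It is $w_E$ times a geometric variable, so
$$D_E\ge n_*,\qquad\mathbb ED_E\le n_*(1+4\epsilon_E).\tag{C.3}$$

*Step 4. The ARL of $T_*$.* From now on $\ell=\ell_w$ and $v=r^2\ell/2$. In the relevant range, consecutive values of $\ell_n$ differ by $O(k^{-2/3})$. Hence (3.1) holds with equality up to $o(1)$, and (C.1) gives
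$$\ell\sim\frac{1-\kappa}{1+\kappa^2}\,\Lambda,\qquad v\asymp\log G\to\infty.\tag{C.4}$$
By (4.3), (4.4) and Markov's inequality, an inspection raises a false alarm with probability at most
$$e^{-q^2v/2+o(1)}+e^{-N^{1/7}}\le(1+o(1))\frac{e^{-\ell}}{10G}.$$
There are at most $2\gamma/h\le4Ge^\ell$ inspections up to time $2\gamma$. Therefore
$$\mathbb P_\infty(T_*\le2\gamma)\le\tfrac25+o(1)+2\gamma\exp(-k^{\delta/5})\le\tfrac12,$$
and $\mathbb E_\infty T_*\ge\gamma$.

*Step 5. Upper bound when $\Lambda$ is bounded.* Let $\beta$ be the smallest probability, over $\Sigma\in\mathcal C$, that a post-change window triggers the log-determinant chart. By (4.4),
$$\beta\ge\mathbb P\big(Y\ge(q-1)v+1\big)-e^{-N^{1/7}}.\tag{C.5}$$
When $\Lambda$ is bounded, $p_r-1=O(1/\log G)$, so $(1-q)\sqrt v\to\infty$. By (4.3), $Y/\sqrt v$ is asymptotically standard normal. Hence $\beta\to1$.

Every stretch of $w+h$ samples contains a complete inspected window, so $\mathrm{EDD}(T_*)\le(w+h)/\beta$. Also $h=o(w)$, because $r^2\ell\to\infty$. By (C.4),
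$$\mathrm{EDD}(T_*)\le(1+o(1))n_*(1-e^{-\Lambda}).$$

*Step 6. Upper bound when $\Lambda\to\infty$.* Tilt the law of $Y$ by $e^{\vartheta Y}$, where $\vartheta=p_r-1+3/\sqrt v$. By (4.3), under the tilted law the moment generating function of $(Y-\vartheta v)/\sqrt v$ converges to that of a standard normal. Undoing the tilt gives
$$\mathbb P\big(|Y-\vartheta v|\le2\sqrt v\big)\ge\tfrac12\exp\big(-\vartheta^2v/2-2\vartheta\sqrt v\big).$$
On this event $Y\ge(q-1)v+1$. By (C.1) and (C.4), $(p_r-1)^2v=O(\Lambda)$. The last term of (C.5) is smaller than every power of $1/k$, so
$$\beta e^{-\ell}\ge\exp\Big(-\Big[1+\frac{(p_r-1)^2r^2}4\Big]\ell-O(\sqrt\Lambda)\Big)=e^{-(1+o(1))\Lambda}.$$

Let $\mathcal A$ be the event that the first inspected window lying wholly after the change raises an alarm. On $\mathcal A$ the delay is at most $w+h$. Since $D_E\ge n_*$,
$$(T_*-\tau)^+\le D_E-(n_*-w-h)\mathbf 1_{\mathcal A}.$$
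We have $n_*-w-h\ge n_*e^{-\ell}/3$. Taking expectations and using (C.3),
$$1-\frac{\mathrm{EDD}(T_*)}{n_*}\ge\frac{\beta e^{-\ell}}3-4\epsilon_E\ge e^{-(1+o(1))\Lambda},$$
where the last step uses $e^{-\Lambda}\ge k^{\delta/2}\epsilon_E$. Steps 1–6 together prove the theorem. $\square$

## Appendix D: Proof of Theorem 4.2

In this appendix, constants may depend on the fixed rank $r$. Part (a) is Theorem 4.1 with a small enough $\delta$. The upper bound in (b) follows from Step 3 of Appendix C: for every $\delta$, the chart $T_E$ has ARL larger than any power of $k$, and its EDD is at most $n_*+O(k^{2/3+\delta/2})$.

For the lower bound in (b), let $T$ have ARL at least $k^a$ and finite EDD, and take $\mu$ from Lemma 4.1. Fix a small $\eta>0$ and put
$$\epsilon_0=\Big(\frac{\eta\log k}k\Big)^{1/3},\qquad n_0=\lceil n_*(1+\epsilon_0)\rceil,\qquad j_0=\lfloor\log(1/\epsilon_0)\rfloor.$$

*Step 1. Early alarms.* For $j\le j_0$, the block $J_j$ has $N\ge N_j:=ke^{-3j}\ge\eta\log k$. So (C.2) applies, with $\Xi=o(\log k)$, and gives
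$$\mu(J_j)\le k^{o(1)}e^jG^{-\kappa}+e^{-N_j^{1/7}}.$$
Since $a>a_r$, we have $G^{-\kappa}\le k^{-1/3-\delta'}$ for some $\delta'>0$. Also $ke^{-j}=k^{2/3}N_j^{1/3}$, and the $N_j$ form a geometric sequence. Hence
$$\sum_{j\le j_0}\mu(J_j)\to0,\qquad\sum_{j\le j_0}n_*e^{1-j}\mu(J_j)=O(k^{2/3}).\tag{D.1}$$

*Step 2. Alarms near $n_*$.* Let $J_*$ consist of the remaining integers in $[1,n_0]$. They all lie within $O(k\epsilon_0)$ of $n_*$. Apply Lemma 4.3 with $n=n_0$ and
$$\frac\zeta{1-\zeta}=\frac{k(1-\epsilon_0)}{\rho\,n_0}.$$
Then $\epsilon\sim3\epsilon_0$ and $N\sim27\eta\log k$. On $\mathcal E$ we have $B=\epsilon_0(I_r+o(1))$, so $B\succ0$ and $\log\det B=-r\ell+O(1)$.

Further, $s-\zeta=O(\epsilon_0)$ and $K_{n_0}'=O(k\epsilon_0)$ on $[\zeta,s]$. Therefore
$$\phi_{n_0,z}(s)-\phi_{n_0,z}(\zeta)=\int_\zeta^s\big(K_{n_0}(\zeta)-K_{n_0}(y)\big)\,\mathrm dy=O(k\epsilon_0^3).$$
Combining this with (4.2), Lemma 4.3(b,c) and $|Z|\le N$, we obtain on $\mathcal E$
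$$\log L(S')\le\frac{r^2\ell}4+O(k\epsilon_0^3)+o(\log k)\le\Big(\frac{r^2}{12}+C_1\eta\Big)\log k,$$
where $C_1$ depends only on $\rho$ and $r$.

The test given by Lemma 4.1 for $J_*$ has size at most $|J_*|/\gamma\le k^{2/3-a+o(1)}$. Splitting its power according to whether $L$ exceeds $k^{r^2/12+C_1\eta}$ gives
$$\mu(J_*)\le\mathbb P(\mathcal E^c)+k^{2/3+r^2/12+C_1\eta-a+o(1)}.$$
Since $a>a_r>1+r^2/12$, this tends to zero when $C_1\eta<1/3$.

*Step 3. Conclusion.* By Steps 1 and 2, $\mu$ puts mass $1-o(1)$ beyond $n_0$. Using (D.1) once more,
$$\mathrm{EDD}(T)-n_*\ge\sum_n(n-n_*)\mu(n)\ge(1-o(1))n_*\epsilon_0-O(k\epsilon_0)\mu(J_*)-O(k^{2/3}).$$
The right side equals $(1-o(1))\rho^{-2}k^{2/3}(\eta\log k)^{1/3}$, uniformly in $T$. $\square$
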